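# Rate-optimal noise for threshold data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A detector reports, at $n$ equally spaced times, whether a smooth signal plus unobserved i.i.d. noise exceeds a threshold. Studies of stochastic resonance in this model tune the level of the noise. We ask for the best noise distribution. Let the signal lie in a small $C^\beta$ ball, $\beta\ge2$ an integer, around a function whose derivative has no zeros. Then the smallest minimax mean average squared error that any noise distribution permits has the order $n^{-2\beta/(\beta+2)}$. If the function has an interior turning point and all its critical points are nondegenerate, the order is $(\log n)^3/n$ for $\beta=2$ and $n^{-(2\beta+1)/(\beta+3)}$ for $\beta\ge3$. All three rates are faster than the usual $n^{-2\beta/(2\beta+1)}$, which centered normal noise cannot beat at any level. They are attained by noise with atoms on dyadic lattices, with weights depending on $n$. If the noise distribution must not depend on $n$, a logarithmic loss is unavoidable, and we characterize it by a series test.

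*Keywords:* binary data, change point, dithering, minimax rate, stochastic resonance.

## 1 Introduction

A signal that stays below the threshold of a detector leaves no trace unless noise is added to it. Too much noise hides it again. The existence of a best intermediate level is called stochastic resonance, a term that goes back to Benzi et al. (1981). Greenwood et al. (1999) studied the effect statistically for a constant signal. Müller (2000) treated a smooth signal $s$ on $[0,1]$ observed through the threshold data

$$X_i=\mathbf 1(s(t_i)+\epsilon_i>a),\qquad t_i=i/n,\quad i=1,\dots,n. \tag{1}$$

She estimated the exceedance probability by a kernel smoother and then inverted the known, smooth distribution function of the noise. For a twice continuously differentiable signal, the mean average squared error has the order $n^{-4/5}$. The noise level enters through the constant, which she minimized numerically for a sinusoid in normal noise. See also Müller and Ward (2000).

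If the noise is generated artificially, its whole distribution is at our disposal. For a constant signal, the choice that minimizes the largest Cramér–Rao bound has a sine-shaped distribution function (Chen and Varshney, 2010; Kar et al., 2012). For nonconstant signals, Wang and Ishwar (2007) used uniform noise and obtained the rate $n^{-2\beta/(2\beta+1)}$ for Sobolev smoothness $\beta$. This is also the minimax rate for fully observed data with normal errors, which suggests that only constants are left to gain.

We show that the rate itself can be improved when the signal keeps moving. The idea is the following. Suppose that the noise is uniform on $N$ equally spaced points. The exceedance probability is then a step function of time, and each step marks an instant at which the signal has a known value. A step of height $1/N$ can be located with an error of about $N^2/n$. Interpolation between the steps adds an error of about $N^{-\beta}$. The two errors balance at $N=n^{1/(\beta+2)}$, where the squared error is $n^{-2\beta/(\beta+2)}$. There is thus a resonance in the number of values that the noise takes.

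We prove that this rate is attainable for signals with slope bounded away from zero, and that no i.i.d. noise does better. Turning points make the problem harder. As the signal slows down it needs finer lattices, and the lattices compete for the total probability mass. For twice differentiable signals near Müller's sinusoid, this competition leads to the exact order $(\log n)^3/n$.

Several ingredients are known. Jumps allow fast estimation of location (Ibragimov and Has'minskii, 1981; Korostelev and Tsybakov, 1993), and signals have long been encoded by their level crossings (Mark and Todd, 1981). Discrete distributions appear as optimizers in other forms of stochastic resonance, namely for the noise added to a fixed detector (Chen et al., 2007) and, numerically, for the thresholds of an array (McDonnell et al., 2004). Ray and Schmidt-Hieber (2015) obtain faster rates in a model for binary regression by a different mechanism, the vanishing of the variance near probabilities 0 and 1. To our knowledge, the optimal rates over all noise distributions in (1) have not been determined before.

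Section 2 introduces the noise and the estimator. Section 3 contains the main result. Section 4 treats noise that does not depend on $n$, and Section 5 compares our noise with smooth noise. The remaining proofs are collected in the Appendix.

## 2 Lattice Noise and Crossing Times

In (1), let the $\epsilon_i$ be independent with a common known distribution $F$. They are not observed. With $U_i=a-\epsilon_i$ we have

$$P(X_i=1)=G(s(t_i)),\qquad G(x)=P(U_1<x).$$

Fix an integer $\beta\ge2$ and write $\|f\|=\max_{0\le k\le\beta}\sup|f^{(k)}|$. For $s_0\in C^\beta[0,1]$ and $\rho>0$, consider the signals

$$\mathcal S=\{s\in C^\beta[0,1]:\|s-s_0\|\le\rho\}.$$

We judge a noise distribution by the minimax mean average squared error

$$R_n(F)=\inf_{\hat s}\,\sup_{s\in\mathcal S}\,\frac1n\sum_{i=1}^nE(\hat s(t_i)-s(t_i))^2. \tag{2}$$

The estimator may use $F$ and $\mathcal S$. We distinguish monotone signals from signals with turning points:

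**(M)** $|s_0'|>\rho$ on $[0,1]$.

**(T)** $s_0'(t_*)=0$ for some $t_*\in(0,1)$, and $\max(|s_0'|,|s_0''|)>\rho$ on $[0,1]$.

We write (T2) for (T) with $\beta=2$, and (T3) for (T) with $\beta\ge3$. The sinusoid $\sin(2\pi t)$ satisfies (T) for every $\rho\le4$. The signals may be subthreshold, but this will not be needed.

After an affine change of scale, applied also to the threshold and the noise, all signals in $\mathcal S$ take values in $(0,1)$. There are $L\ge1$ and $\kappa>0$ such that every $s\in\mathcal S$ has $\|s\|\le L$, and has $|s'|\ge\kappa$ in case (M) and $\max(|s'|,|s''|)\ge\kappa$ in case (T). The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$ or $s$. We write $x\asymp y$ for $cy\le x\le Cy$. Throughout, $n$ is sufficiently large.

Let $w_1,w_2,\ldots\ge0$ satisfy $\sum_jw_j\le1/4$. We define *lattice noise with weights* $w_j$ as the following mixture.

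- With probability $1/2$, $U_i$ is uniform on $[0,1]$.
- With probability $w_j$, $U_i$ is uniform on $\{k2^{-j}:1\le k\le2^j\}$, the *lattice of level* $j$.
- The remaining mass sits at one point, chosen so that $E\epsilon_i=0$.

The estimator is built in two steps. The first uses the observations with odd index, and a multiresolution criterion as in Davies and Kovac (2001). Put

$$D(f)=\max_I\,|I|^{-1/2}\Big|\sum_{i\in I}\big(X_i-G(f(t_i))\big)\Big|,$$

where $I$ runs through the nonempty sets of consecutive odd indices. The *pilot estimator* is any $\tilde s\in\mathcal S$ with $D(\tilde s)\le\inf_{f\in\mathcal S}D(f)+1$.

The second step uses the observations with even index. A *window* is a closed interval $J\subset[0,1]$ of length $h$ together with a number $v>0$, both determined by the odd observations, such that

$$v\le|\tilde s'|\le3v\quad\text{on }J. \tag{3}$$

Its level $j$ is defined by

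$$2^{-j}\le\frac{hv}{8\beta}<2^{1-j}. \tag{4}$$

Divide $J$ into $2\beta$ equal closed intervals, and let $J_1,\dots,J_\beta$ be every second one of them. The interval $\tilde s(J_k)$ has length at least $hv/(2\beta)$. By (4), its middle half contains a point $u_k$ of the lattice of level $j$. At $u_k$ the function $G$ jumps by at least $m=w_j2^{-j}$.

We estimate the time at which $s$ crosses $u_k$ by the smallest minimizer $\hat\tau_k$, over $\tau\in J_k$, of

$$\pm\sum_{i\text{ even},\ t_i\le\tau}\Big(X_i-G(u_k)-\frac m2\Big).$$

The sign is that of $\tilde s'$ on $J$. Finally, let $P_J$ be the polynomial of degree at most $\beta-1$ with $P_J(\hat\tau_k)=u_k$ for $k=1,\dots,\beta$.

## 3 Asymptotic Error and Optimal Noise

We begin with two lemmas, which are proved in the Appendix. The first bounds the error of $P_J$. Put $b=(\log n/n)^{1/(2\beta+1)}$, and let $E_o$ denote conditional expectation given the odd observations.

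**Lemma 3.1** *Consider lattice noise and a signal $s\in\mathcal S$. There are a constant $C_1$ and an event $\Omega$, determined by the odd observations, with $P(\Omega^c)\le2n^{-2}$ and the following property. On $\Omega$, for every window with $w_j>0$ and*

$$v\ge C_1b^{\beta-1},\qquad hv\ge C_1b^\beta, \tag{5}$$

*and every $t\in[0,1]$ within distance $Kh$ of $J$,*

$$E_o(P_J(t)-s(t))^2\le C\Big(h^{2\beta}+\frac1{(nw_j^2h^2v)^2}\Big). \tag{6}$$

*Here $C_1$ depends only on $\mathcal S$, and $C$ only on $\mathcal S$ and $K$.*

The second lemma applies to arbitrary noise. It assigns to $F$ numbers $A_j$ which play the part of the weights $w_j$. Like the weights, they have a bounded sum.

**Lemma 3.2** *There are constants $j_0$, $C_0$ and $c$, depending only on $\mathcal S$, with the following property. For every $F$ there are numbers $A_j\ge0$, $j\ge j_0$, which do not depend on $n$ and satisfy $\sum_jA_j\le C_0$, such that*

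$$R_n(F)\ge c\sum_{B\in\mathcal B}|B|^{2\beta+1}$$

*for every family $\mathcal B$ of non-overlapping hidden intervals. Here a closed interval $B\subset[0,1]$ of length $|B|=h\ge6/n$ is called hidden if, for some $j\ge j_0$,*

$$\max_Bs_0-\min_Bs_0\le2^{-j},\qquad h^\beta\le2^{-4j/3},\qquad nh^{\beta+1}2^{-j}A_j^2\le1. \tag{7}$$

We can now state the main result.

**Theorem 3.3** *With the infimum taken over all distributions on the real line,*

$$\inf_FR_n(F)\asymp\begin{cases}n^{-2\beta/(\beta+2)}&\text{in case (M)},\\ (\log n)^3/n&\text{in case (T2)},\\ n^{-(2\beta+1)/(\beta+3)}&\text{in case (T3)}.\end{cases}$$

*In each case the order is attained by lattice noise with weights depending on $n$.*

**Proof.** For use in Section 4 we carry along a parameter $\ell=\ell_n\ge1$ which is bounded by a power of $\log n$. Put $\lambda=\ell^2/n$ and

$$\psi_n(\ell)=\begin{cases}\lambda^{2\beta/(\beta+2)}&\text{in case (M)},\\ \lambda\log n&\text{in case (T2)},\\ \lambda^{(2\beta+1)/(\beta+3)}&\text{in case (T3)}.\end{cases} \tag{8}$$

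Let $\gamma=\beta+2$ in case (M) and $\gamma=(\beta+3)/2$ in case (T). Define the real number $j^*$ by $2^{-\gamma j^*}=\lambda$.

*Upper bounds.* Suppose that, for $1\le j\le\log_2n$,

$$w_j\ge\frac c\ell\ \ \text{in case (T2)},\qquad w_j\ge\frac c{\ell(1+|j-j^*|)^2}\ \ \text{in cases (M) and (T3)}. \tag{9}$$

In case (T2) suppose also that $\ell\ge c\log n$. We show that $R_n(F)\le C\psi_n(\ell)$.

Define

$$h(v)=(\lambda/v)^{1/(\beta+2)},\qquad g=\lambda^{1/(\beta+3)},\qquad v_0=Lg.$$

Since $h(g)=g$, we have $Lh(v)\le v$ and $vh(v)\ge g^2$ for all $v\ge v_0$.

For $t\in[0,1]$ put $V=V(t)=\max(|\tilde s'(t)|/2,\,v_0)$. There is a point $t'$ with $|\tilde s'(t')|=2V$ and $|t-t'|\le Ch(V)$. Indeed, if $|\tilde s'(t)|\ge2v_0$, we take $t'=t$. Otherwise we are in case (T). Because $\tilde s\in\mathcal S$, we then have $|\tilde s''|\ge\kappa$ on the component of $\{|\tilde s'|<2v_0\}$ containing $t$. This component has length at most $4v_0/\kappa\le Ch(v_0)$, and one of its endpoints serves as $t'$.

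Let $J\subset[0,1]$ be an interval of length $h(V)$ containing $t'$. Since $Lh(V)\le V$, condition (3) holds with $v=V$. We define $\hat s(t)$ as $P_J(t)$, truncated to $[0,1]$.

Next we check (5). In case (M) we have $V\asymp1$, and $h(V)/b^\beta\to\infty$ because $1/(\beta+2)<\beta/(2\beta+1)$. In case (T) it suffices to show that $g^2/b^\beta\to\infty$, since $Vh(V)\ge g^2$, $V\ge g$ and $b^{\beta/2}\ge b^{\beta-1}$. For $\beta\ge3$ this follows from $2/(\beta+3)<\beta/(2\beta+1)$. For $\beta=2$ it follows from $\ell\ge c\log n$.

Lemma 3.1 therefore gives, on $\Omega$,

$$E_o(\hat s(t)-s(t))^2\le Ch(V)^{2\beta}\big(1+(\ell w_j)^{-4}\big),\qquad 2^{-j}\asymp Vh(V). \tag{10}$$

The level $j$ lies between 1 and $\log_2n$, since $n^{-2/5}\le g^2\le Vh(V)\le1$. The complement of $\Omega$ contributes at most $2n^{-2}$ to the risk, which is negligible.

In case (M) we have $h(V)\asymp\lambda^{1/(\beta+2)}$ and $|j-j^*|\le C$. Hence (9) and (10) give the claim.

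In case (T) we use the bound

$$\#\{i:V(t_i)\le v\}\le Cnv\qquad(v\ge v_0).$$

This is trivial for $v\ge\kappa/4$. For smaller $v$, the set $\{|\tilde s'|\le2v\}$ meets each component of $\{|\tilde s'|<\kappa\}$ in an interval of length at most $4v/\kappa$, if at all. Every component that it meets has length at least $\min(1,\kappa/(2L))$, so the number of such components is bounded. Since $nv_0\ge1$, the bound follows.

Now group the design points according to $2^kv_0\le V(t_i)<2^{k+1}v_0$, $k\ge0$. There are at most $C\log n$ nonempty groups. In group $k$ we have $h(V)\asymp g2^{-k/(\beta+2)}$. Since $2^{-j^*}=g^2$, we also have $|j-j^*|\le k+C$. By (10), group $k$ contributes at most

$$Cg^{2\beta+1}\,2^{-k(\beta-2)/(\beta+2)}\max_j\big(1+(\ell w_j)^{-4}\big)$$

to the conditional mean average squared error, where the maximum is over the levels used in the group. In case (T2) this is at most $C\lambda$ for every $k$, and the sum is at most $C\lambda\log n$. In case (T3) the maximum is at most $C(1+k)^8$, and the sum is at most $Cg^{2\beta+1}$. This proves $R_n(F)\le C\psi_n(\ell)$.

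For the theorem, take $\ell=1$ and $w_j=c(1+|j-j^*|)^{-2}$ in cases (M) and (T3). In case (T2) take $\ell=\log n$, with $w_j=1/(4\log_2n)$ for $j\le\log_2n$ and $w_j=0$ otherwise.

*Lower bounds in cases (M) and (T3).* Let $F$ be arbitrary, and let $\alpha$ be the exponent of $\lambda$ in (8). We claim that, for all large $j$ and all $n\ge2^{2j}$,

$$n2^{-\gamma j}A_j^2\le1\quad\text{implies}\quad R_n(F)\ge c\,2^{-\alpha\gamma j}. \tag{11}$$

In case (M) take $\lfloor1/h\rfloor$ non-overlapping intervals of length $h=2^{-j}/L$. They satisfy (7), and Lemma 3.2 gives $R_n(F)\ge ch^{2\beta}$. In case (T3) take the single interval $[t_*,t_*+h]$ with $h=(2^{-j}/L)^{1/2}$. On it $s_0$ varies by at most $Lh^2=2^{-j}$, and $h^\beta\le2^{-3j/2}$. So (7) holds, and $R_n(F)\ge ch^{2\beta+1}$. This proves (11).

Since $A_j\le C_0$, we may apply (11) to the smallest $j$ with $2^{\gamma j}\ge C_0^2n$. Here $n\ge2^{2j}$ because $\gamma\ge3$. We obtain $R_n(F)\ge cn^{-\alpha}$, uniformly in $F$.

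*Lower bound in case (T2).* Consider the levels

$$\Lambda_n=\{j:n^{2/7}\le2^j\le n^{3/10}\},\qquad|\Lambda_n|\asymp\log n,$$

and put

$$h_j=(\lambda2^j)^{1/3},\qquad v_j=2^{-j}/h_j=\lambda^{-1/3}2^{-4j/3}.$$

Since $\lambda=n^{-1+o(1)}$, we have, uniformly in $j\in\Lambda_n$,

$$v_j\to0,\qquad h_j/v_j\to0,\qquad nh_j\to\infty,\qquad h_j^2\le2^{-4j/3}.$$

The zones $Z_j=[t_*+v_j/(2L),\,t_*+v_j/L]$ lie in $[0,1]$. They are disjoint because $v_{j+1}<v_j/2$. Each $Z_j$ contains at least $cv_j/h_j$ non-overlapping intervals of length $h_j$.

As $|s_0'|\le v_j$ on $Z_j$, the function $s_0$ varies by at most $2^{-j}$ on each of these intervals. Moreover $nh_j^32^{-j}=\ell^2$. The intervals are therefore hidden if $A_j\le1/\ell$. In that case they contribute at least $cv_jh_j^4=c\lambda$ to the bound of Lemma 3.2. Thus

$$R_n(F)\ge c\,\frac{\ell^2}n\,\#\{j\in\Lambda_n:A_j\le1/\ell\}, \tag{12}$$

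where $c$ depends only on $\mathcal S$.

Take $\ell=|\Lambda_n|/(2C_0)$. Since $\sum_jA_j\le C_0$, at most $|\Lambda_n|/2$ levels have $A_j>1/\ell$. Hence $R_n(F)\ge c(\log n)^3/n$, uniformly in $F$. □

The proof explains the three logarithms in case (T2). Near a turning point the slope passes through about $\log n$ dyadic orders of magnitude, and each of them calls for its own lattice. A lattice of weight $w$ leaves an error of order $1/(nw^2)$ in its zone. The height of the turning point is unknown, so the lattices cannot be concentrated near it. The best one can do is to give each of them a weight of order $1/\log n$.

## 4 Noise That Does Not Depend on the Sample Size

The weights in Theorem 3.3 are tuned to $n$. A single noise distribution has to divide its mass among infinitely many lattices. The next theorem gives the exact cost, in terms of the rates (8).

**Theorem 4.1** *Assume (M), (T2) or (T3). Let $\ell:[2,\infty)\to[1,\infty)$ be nondecreasing with $\ell(x^2)\le C\ell(x)$. There is a distribution $F$, not depending on $n$, with $R_n(F)=O(\psi_n(\ell(n)))$ if and only if*

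$$\sum_{j=1}^\infty\frac1{\ell(2^j)}<\infty.$$

*In that case one can take lattice noise with weights proportional to $1/\ell(2^j)$.*

**Proof.** The assumptions imply that $\ell(n)$ is bounded by a power of $\log n$.

Suppose that the series converges, and put $w_j=c/\ell(2^j)$. By monotonicity, $w_j\ge c/\ell(n)$ for $j\le\log_2n$, which gives (9). Summing over these $j$ shows that $\ell(n)\ge c\log n$. The upper bound in the proof of Theorem 3.3 now applies.

Conversely, suppose that $R_n(F)=O(\psi_n(\ell(n)))$, and let $K$ be a large constant.

In cases (M) and (T3) put $n_j=\lceil K\ell(2^j)^22^{\gamma j}\rceil$. For large $j$ we have $2^{2j}\le n_j\le2^{(\gamma+1)j}$. Hence $\ell(n_j)\le C\ell(2^j)$ and

$$R_{n_j}(F)\le CK^{-\alpha}2^{-\alpha\gamma j},$$

with $C$ independent of $K$. If $K$ is large enough, the conclusion of (11) fails, and so its premise fails too. Thus $A_j^2>2^{\gamma j}/n_j$, which gives $A_j\ge c/\ell(2^j)$ for all large $j$. Since $\sum_jA_j<\infty$, the series converges.

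In case (T2) apply (12) with $K\ell(n)$ in place of $\ell$. At most $CK^{-2}\log n$ levels in $\Lambda_n$ can have $A_j\le1/(K\ell(n))$. For large $K$ this is at most half of $\Lambda_n$, so that

$$\sum_{j\in\Lambda_n}A_j\ge\frac{c\log n}{\ell(n)}$$

for all large $n$. Put $n=2^k$, divide by $k$, and sum over $k$. A level $j$ belongs to $\Lambda_{2^k}$ only if $10j/3\le k\le7j/2$, and the sum of $1/k$ over this range is bounded. The left-hand sides therefore sum to at most $C\sum_jA_j$. Hence $\sum_k1/\ell(2^k)<\infty$. □

In particular, no fixed distribution attains any of the three rates of Theorem 3.3. For the sinusoid with $\beta=2$, a fixed distribution can give $(\log n)^3(\log\log n)^{2+\delta}/n$ for any given $\delta>0$, but not for $\delta=0$. The weights in Theorem 4.1 depend neither on $\beta$ nor on the shape of the signal.

## 5 Comparison with Smooth Noise

The faster rates cannot be reached by tuning the level of normal noise. They are also invisible in a minimax analysis over a ball centered at zero, because such a ball contains signals that do not move.

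**Proposition 5.1** *We have $R_n(F)\ge cn^{-2\beta/(2\beta+1)}$ in each of the following situations.*

*(a) The function $s_0$ is not constant and $F=N(0,\sigma^2)$. The bound is uniform in $\sigma>0$.*

*(b) The function $s_0$ is not constant and $F$ is a fixed distribution with a bounded density.*

*(c) The function $s_0$ is constant on an interval. The bound is uniform in $F$.*

By (b), normal background noise of a fixed level destroys the gain from any fixed lattice noise. Exact atoms are not necessary, however. A gain survives if the background noise decreases with $n$.

**Proposition 5.2** *Assume (M), and let $0<\sigma\le(\log n/n)^{1/(2\beta+1)}$. There is a lattice noise whose convolution $F$ with $N(0,\sigma^2)$ satisfies*

$$R_n(F)\le C\Big(\frac{\log n}n\Big)^{2\beta/(\beta+2)}+C\Big(\frac{\sigma\log n}n\Big)^{\beta/(\beta+1)},$$

*with $C$ independent of $\sigma$.*

This beats the usual rate whenever $\sigma\log n=o(n^{-1/(2\beta+1)})$. For $\beta=2$ the background noise thus only has to be slightly smaller than the classical bandwidth $n^{-1/5}$. We do not claim that Proposition 5.2 is sharp. All our results concern orders of magnitude, and they do not say at which sample size lattice noise overtakes well-tuned normal noise.

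## 6 Appendix

We first record a form of Assouad's lemma (see Tsybakov, 2009). Let $\Psi=\arcsin\sqrt G$, and let $\mu$ be the measure with $\mu([x,x'))=\Psi(x')-\Psi(x)$. Its total mass is $\pi/2$. For an interval $B$ of length $h$ put

$$H_B(y)=\sum_{t_i\in B}\mu\big([s_0(t_i)+y,\ s_0(t_i)+y+h^\beta)\big)^2.$$

**Lemma 6.1** *Let $\mathcal B$ be a family of non-overlapping closed intervals in $[0,1]$, each of length at least $6/n$. For every $F$ and every $y\in[0,\rho/2]$,*

$$R_n(F)\ge c\sum_{B\in\mathcal B}|B|^{2\beta+1}\,\mathbf 1(H_B(y)\le1),$$

*where $c$ depends only on $\beta$ and $\rho$.*

**Proof.** Let $\phi$ be a smooth function that vanishes outside $(0,1)$, equals a positive constant on $[1/3,2/3]$, and satisfies $0\le\phi\le1$ and $\|\phi\|\le\rho/2$. For $B=[z,z+h]$ put $\phi_B(t)=h^\beta\phi((t-z)/h)$. The signals

$$s_\theta=s_0+y+\sum_{B\in\mathcal B}\theta_B\phi_B,\qquad\theta\in\{0,1\}^{\mathcal B},$$

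belong to $\mathcal S$.

Suppose that $H_B(y)\le1$. Let $P$ and $P'$ be the laws of the data for two values of $\theta$ that differ only at $B$. The Hellinger affinity of the Bernoulli laws with parameters $G(x)$ and $G(x')$ is $\cos(\Psi(x)-\Psi(x'))$. The affinity of $P$ and $P'$ is a product of such terms, and so it is at least $1-H_B(y)/2\ge1/2$. By the Cauchy–Schwarz inequality, $\sum\min(P,P')\ge1/8$, the sum being over all outcomes.

The middle third of $B$ contains at least $nh/6$ design points. At each of them the two signals differ by $ch^\beta$. So the two mean squared errors of any estimator at such a point add up to at least $ch^{2\beta}$. Summing over the points and over $B$, and averaging over $\theta$, proves the lemma. □

**Proof of Lemma 3.1.** Let $\Omega=\{D(s)\le\sqrt{2\log n}\}$. There are at most $n^2$ sets $I$, so Hoeffding's inequality gives $P(\Omega^c)\le2n^{-2}$. On $\Omega$ we have $D(\tilde s)\le\sqrt{2\log n}+1$, and hence

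$$\Big|\sum_{i\in I}\big(G(\tilde s(t_i))-G(s(t_i))\big)\Big|\le C\sqrt{|I|\log n}\qquad\text{for all }I. \tag{13}$$

Put $\Delta=\sup|\tilde s-s|$. Since $\|\tilde s-s\|\le2\rho$, the Landau–Kolmogorov inequality $\sup|f'|\le C(\sup|f|)^{1-1/\beta}\|f\|^{1/\beta}$ gives $\sup|\tilde s'-s'|\le C\Delta^{1-1/\beta}$. Consequently,

$$\tilde s-s\text{ has constant sign and }|\tilde s-s|\ge\Delta/2\text{ on an interval of length }c\Delta^{1/\beta}. \tag{14}$$

If $\Delta\ge b^\beta$, this interval contains at least $cn\Delta^{1/\beta}$ odd design points. Because of the uniform component of the noise, the corresponding terms in (13) have the same sign and absolute value at least $\Delta/4$. So $n\Delta^{2+1/\beta}\le C\log n$. In either case we obtain, on $\Omega$,

$$\sup|\tilde s-s|\le C_2b^\beta,\qquad\sup|\tilde s'-s'|\le C_2b^{\beta-1}. \tag{15}$$

Put $C_1=16\beta C_2$, and consider a window satisfying (5). By (15), $s'$ has the sign of $\tilde s'$ on $J$, and $|s'|\le4v$ there. The point $u_k$ is at distance at least $hv/(8\beta)$ from the ends of $\tilde s(J_k)$, while $|\tilde s-s|\le hv/(16\beta)$. So $s$ crosses $u_k$ at a unique point $\tau_k$ in the interior of $J_k$.

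Condition on the odd observations. Let $Y_i=\pm(X_i-G(u_k)-m/2)$ be the summands in the definition of $\hat\tau_k$. The even design points in $J_k$ split at $\tau_k$ into a left group with $E_oY_i\le-m/2$ and a right group with $E_oY_i\ge m/2$.

Suppose that $|\hat\tau_k-\tau_k|>2(N+1)/n$ for an integer $N\ge1$. Then, for some $N'\ge N$, either the first $N'$ terms of the right group have a nonpositive sum, or the last $N'$ terms of the left group have a nonnegative sum.

In the right group, Hoeffding's lemma gives $E_oe^{-2mY_i}\le e^{-m^2/2}$. If $S_{N'}$ denotes the sum of its first $N'$ terms, then $\exp(-2mS_{N'}+N'm^2/2)$ is a nonnegative supermartingale starting at 1. By the maximal inequality, the first event has probability at most $e^{-Nm^2/2}$. The same bound holds for the second event. Summing these tail bounds gives $E_o(\hat\tau_k-\tau_k)^2\le C(nm^2)^{-2}$. By (4), $m\ge w_jhv/(16\beta)$. Therefore

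$$E_o(s(\hat\tau_k)-u_k)^2\le\frac{Cv^2}{(nm^2)^2}\le\frac C{(nw_j^2h^2v)^2}.$$

The nodes $\hat\tau_k$ are at least $h/(2\beta)$ apart and lie within $(K+1)h$ of $t$. Their Lagrange basis polynomials are thus bounded at $t$. The remainder formula for polynomial interpolation yields

$$|P_J(t)-s(t)|\le Ch^\beta+C\sum_{k=1}^\beta|u_k-s(\hat\tau_k)|,$$

and (6) follows. □

**Proof of Lemma 3.2.** We remove the heaviest parts of $\mu$ at finer and finer scales. The summation below is modeled on Stechkin's inequality from nonlinear approximation (see DeVore, 1998).

*Construction of the $A_j$.* Choose $j_0\ge1$ with $15\cdot2^{-j_0}\le\rho/4$, and put $\mu_{j_0-1}=\mu$. At stage $r\ge j_0$, partition the line into half-open cells of length $2^{-8r/7}$. Remove the $N_r=2^{r-j_0}$ cells of largest $\mu_{r-1}$-mass. Let $\mu_r$ be the restriction of $\mu_{r-1}$ to the other cells, and let $M_r$ be the mass removed. Then $\sum_rM_r\le\pi/2$, and every cell of stage $r$ has $\mu_r$-mass at most $M_r/N_r$. Define

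$$W_j=\{(x,x'):|x-x'|\le2^{-4j/3}\},\qquad Q_j=(\mu_j\otimes\mu_j)(W_j),\qquad A_j^2=\frac{16}\rho\,2^jQ_j.$$

*Summability.* Let $r^*=\lfloor7j/6\rfloor$. For $j\le r\le r^*$, the cells of stage $r$ have length at least $2^{-4j/3}$. Each section of $W_j$ then meets at most three cells, and has $\mu_r$-mass at most $3M_r/N_r$. The measure $\nu_r=\mu_r-\mu_{r+1}$ has mass $M_{r+1}$, and

$$\mu_r\otimes\mu_r-\mu_{r+1}\otimes\mu_{r+1}\le\nu_r\otimes\mu_r+\mu_r\otimes\nu_r.$$

Telescoping from $j$ to $r^*$ gives

$$Q_j\le\sum_{r=j}^{r^*-1}\frac{6M_rM_{r+1}}{N_r}+\frac{3(\pi/2)^2}{N_{r^*}}.$$

Taking square roots term by term, we find

$$A_j\le C\sum_{r\ge j}2^{(j-r)/2}(M_r+M_{r+1})+C2^{-j/12}.$$

Hence $\sum_jA_j\le C\sum_rM_r+C\le C_0$.

*The risk bound.* Let $B$ satisfy (7), and let $y$ be uniform on $[0,\rho/2]$. All intervals occurring in $H_B(y)$ lie in

$$[\,y+\min\nolimits_Bs_0,\ y+\max\nolimits_Bs_0+h^\beta\,],$$

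which has length at most $2^{1-j}$. Call $y$ good if this interval meets none of the cells removed at stages $j_0,\dots,j$. The other values of $y$ have Lebesgue measure at most

$$\sum_{r=j_0}^j2^{r-j_0}\big(2^{-8r/7}+2^{1-j}\big)\le15\cdot2^{-j_0}\le\rho/4.$$

So $y$ is good with probability at least $1/2$.

For good $y$ we may replace $\mu$ by $\mu_j$ in $H_B(y)$. By Fubini's theorem and $h^\beta\le2^{-4j/3}$,

$$\int\mu_j([x,x+h^\beta))^2\,dx\le h^\beta Q_j.$$

The interval $B$ contains at most $2nh$ design points. Therefore

$$E\big(H_B(y)\,\mathbf 1(y\text{ good})\big)\le\frac4\rho\,nh^{\beta+1}Q_j=\frac14\,nh^{\beta+1}2^{-j}A_j^2\le\frac14.$$

By Markov's inequality, $P(H_B(y)\le1)\ge1/2-1/4=1/4$. It remains to average the bound of Lemma 6.1 over $y$. □

**Proof of Proposition 5.1.** Let $h=c_1n^{-1/(2\beta+1)}$, with $c_1$ small. It suffices to find a fixed interval $T\subset[0,1]$ and a number $y\in[0,\rho/2]$ such that

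$$\mu\big([s_0(t)+y,\ s_0(t)+y+h^\beta)\big)\le Ch^\beta\qquad(t\in T).$$

Then $H_B(y)\le Cnh^{2\beta+1}\le1$ for every interval $B\subset T$ of length $h$. Lemma 6.1, applied to about $|T|/h$ such intervals, gives $R_n(F)\ge ch^{2\beta}$.

(a) Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $z=(x-a)/\sigma$. For $x\ne a$,

$$\Psi'(x)=\frac{|z|\varphi(z)}{2|x-a|\sqrt{\Phi(z)\Phi(-z)}}\le\frac C{|x-a|},$$

uniformly in $\sigma$. Take $y=0$ and an interval $T$ on which $s_0$ stays away from $a$.

(b) Here $G$ is Lipschitz. The range of $s_0$ contains an open interval on which $G$ is either constant or bounded away from 0 and 1. On it $\Psi$ is Lipschitz. Take $y=0$ and a closed interval $T$ which $s_0$ maps into this open interval.

(c) Let $s_0=x_0$ on $T$. Since $\int\mu([x_0+y,x_0+y+h^\beta))\,dy=\pi h^\beta/2$, the integrand is at most $\pi h^\beta/\rho$ for some $y\in[0,\rho/2]$. □

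**Proof of Proposition 5.2.** For a large constant $K\ge1$ put

$$h=K\max\Big\{\Big(\frac{\log n}n\Big)^{1/(\beta+2)},\ \Big(\frac{\sigma\log n}n\Big)^{1/(2\beta+2)}\Big\},\qquad\delta=\max(\sigma,h^\beta).$$

The assumption on $\sigma$ gives $\delta\le h$. Use the single weight $w_j=1/4$, where $2^{-j}\le h<2^{1-j}$. Each point of this lattice has mass at least $h/8$. We use the pilot estimator $\tilde s$, computed with the function $G$ of the total noise. Statements (13) and (14) hold on $\Omega$ for any $G$.

Suppose that, on $\Omega$, $\Delta\ge K'h^\beta$, where $K'$ is large and depends only on $\mathcal S$. By (14) there is an interval of length $2h/\kappa$ on which one of $s$ and $\tilde s$ exceeds the other by at least $h^\beta$. Call the smaller one $f$. Since $|f'|\ge\kappa$, the range of $f$ on this interval has length at least $2h$. It therefore contains $[u-\delta,u]$ for some lattice point $u$.

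For $x\in[u-\delta,u]$,

$$G(x+h^\beta)-G(x)\ge\frac h8\Big\{\Phi\Big(\frac{x-u+h^\beta}\sigma\Big)-\Phi\Big(\frac{x-u}\sigma\Big)\Big\}\ge\frac{ch^{\beta+1}}\delta.$$

Indeed, if $\sigma\ge h^\beta$, both arguments of $\Phi$ lie in $[-1,1]$. If $\sigma<h^\beta$, they enclose 0 and are at least 1 apart.

The times with $f(t)\in[u-\delta,u]$ form an interval of length at least $\delta/L$. Since $n\delta\to\infty$, it contains at least $cn\delta$ odd design points. So (13) implies $nh^{2\beta+2}\le C\delta\log n$, with $C$ independent of $K$. But the definition of $h$ gives $nh^{2\beta+2}\ge K^{\beta+2}\delta\log n$. For large $K$ this is a contradiction. Hence $\Delta<K'h^\beta$ on $\Omega$, and $R_n(F)\le Ch^{2\beta}+2n^{-2}$. □
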